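\documentclass[10pt,reqno]{amsart}

\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Herm}{\operatorname{Herm}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\Skew}{\operatorname{Skew}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dd}{\mathrm{d}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Real Points of the Matrix Harvey--Lawson Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Kotwal and Menon that the matrix
Harvey--Lawson cone is an exact special Lagrangian manifold. At a real point
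of the cone, the tangent space has a basis of real and purely imaginary
vectors. We obtain the phase by counting the imaginary ones.
\end{abstract}

\maketitle

\section{Overview}

This note concerns a special Lagrangian cone that Kotwal and Menon \cite{KM}
found in the Deep Linear Network (DLN). Most of their proof is an evaluation
of the holomorphic volume form, block by block, on a tangent space. Our main
observation is that this evaluation can be replaced by a dimension count.

\subsection{Main results}

The depth $N\geq2$ and the width $d\geq1$ are arbitrary throughout. Let
$\Herm_d^+$ and $U_d$ be the sets of positive-definite Hermitian and of
unitary matrices in $M_d(\C)$. The \emph{balanced manifold} $\mathcal M$
consists of the tuples $\mathbf W=(W_1,\ldots,W_N)\in GL_d(\C)^N$ such that
\begin{equation}
  W_kW_k^*=W_{k+1}^*W_{k+1},\qquad 1\leq k<N.
  \label{eq:balanced}
\end{equation}
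The cone of Kotwal and Menon is
\begin{equation}
  L_+:=\{\mathbf W\in\mathcal M \mid W_N\cdots W_1\in\Herm_d^+\}.
\end{equation}
For $d=1$ it is the cone of Harvey and Lawson \cite[\S III.3.A]{HL} without
its vertex.

Identify $M_d(\C)^N$ with $\C^n$, $n=Nd^2$, by listing the matrix entries in
a fixed order, and put
\begin{equation}
  \alpha=\frac12\operatorname{Im}\sum_{k=1}^N\Tr(W_k^*\,\dd W_k),
  \qquad
  \omega=\dd\alpha,
  \qquad
  \Omega=\dd z_1\wedge\cdots\wedge\dd z_n.
\end{equation}
A submanifold $L$ of real dimension $n$ is \emph{Lagrangian} if
$\omega|_L=0$. It is then called \emph{exact} if $\alpha|_L$ is an exact
form. An oriented Lagrangian $L$ is \emph{special of phase $\theta$} if
$e^{-i\theta}\Omega|_L$ is real and positive.

\begin{theorem}[{\cite[Theorem 1.1]{KM}}]
  \label{thm:main}
  The set $L_+$ is a smooth Lagrangian submanifold of $M_d(\C)^N$, and
  $\alpha|_{L_+}=0$. It has an orientation for which it is special of phase
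  \begin{equation}
    \theta=\frac{\pi m}{2}\pmod{2\pi},
    \qquad
    m:=d(N-1)+N\binom d2.
    \label{eq:phase}
  \end{equation}
  In particular, $L_+$ is exact, calibrated, minimal and locally
  volume-minimizing.
\end{theorem}

The simplification offered here concerns Theorem~\ref{thm:main}. For
completeness, we also deduce the foliation of $\mathcal M$ found in \cite{KM}
(Corollary~\ref{cor:foliation}), and the companion theorem on the set of real
points $L_{+,\R}:=L_+\cap M_d(\R)^N$.

\begin{theorem}[{\cite[Theorem 1.2]{KM}}]
  \label{thm:real}
  The set $L_{+,\R}$ is a minimal submanifold of the Euclidean space
  $M_d(\R)^N$.
\end{theorem}

\subsection{Real points: the phase as a dimension}

If $m$ columns of a square matrix are purely imaginary and the others are
real, then its determinant lies in $i^m\R$. This is all we need to know about
$\Omega$. The modulus of $\Omega$ on a Lagrangian plane is known in advance,
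and its sign is absorbed by the orientation.

Each point of $L_+$ is carried to a real point by a special unitary symmetry
of $L_+$. There the tangent space is the image of one Hermitian and $N-1$
skew-Hermitian matrix variables under a linear map with real coefficients. A
Hermitian matrix has $\binom d2$ imaginary parameters, and a skew-Hermitian
matrix has $\binom{d+1}2$. The total is the integer $m$ in \eqref{eq:phase}.
Equivalently, $m$ is the codimension of $L_{+,\R}$ in $L_+$.

\subsection{Balancedness and symmetry in earlier work}

The following remarks identify the sources of the ideas used below. The
proofs do not rely on any result quoted in them.

\begin{remark}[The proof of Kotwal and Menon]
  The parametrization \eqref{eq:param}, the reduction to diagonal points and
  the tangent formula \eqref{eq:tangent} come from \cite{KM}, and we derive
  them again. After that the arguments differ. In \cite[\S3.1]{KM}, the
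  Lagrangian property is obtained from a splitting of the tangent space and
  the moment map, and exactness from the radial vector field. Here both
  follow from the trace identity \eqref{eq:trace}. For the phase, \cite{KM}
  separates diagonal from off-diagonal entries, evaluates three families of
  $N\times N$ determinants, converts the complex wedge products into real
  ones, and checks that the sign does not depend on the point. The count
  \eqref{eq:count} replaces all of these steps.
\end{remark}

\begin{remark}[Polar factors in the DLN]
  Arora, Cohen and Hazan showed that the gradient flow of a real DLN
  preserves \eqref{eq:balanced}, and used these equations to align the
  singular vectors of adjacent layers \cite{ACH}; see also \cite[\S4]{MY}.
  Menon parametrized the balanced varieties by successive polar
  factorizations \cite[\S5]{Menon}. Proposition~\ref{prop:coordinates}
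  applies this device to all of $GL_d(\C)^N$, so that
  \cite[Proposition 2.1]{KM} becomes the description of a coordinate slice.
\end{remark}

\begin{remark}[Perpendicular symmetries]
  The closest precedent for our count is Joyce's construction of special
  Lagrangians from an abelian group acting perpendicularly to a given one
  \cite[\S9]{Joyce}. It was extended to Calabi--Yau manifolds by Konno
  \cite{Konno} and to nonabelian groups by Ochiai \cite{Ochiai}. In these
  constructions every direction along the orbit turns the phase by a right
  angle. For $d>1$ our orbits are not perpendicular to $M_d(\R)^N$, because
  orthogonal changes of basis preserve this subspace. Only the imaginary
  directions are counted.
\end{remark}

\subsection{Organization of the paper}

Section~\ref{sec:polar} introduces coordinates on $GL_d(\C)^N$ in which $L_+$
is visibly a submanifold. Section~\ref{sec:complex} contains the proof of
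Theorem~\ref{thm:main} and its corollary. The real points are treated in
Section~\ref{sec:real}.

\section{Polar decomposition}
\label{sec:polar}

Recall that an invertible matrix $B$ is uniquely a product $VP$ with
$V\in U_d$ and $P\in\Herm_d^+$. The factors $P=(B^*B)^{1/2}$ and $V=BP^{-1}$
depend smoothly on $B$. We apply this one layer at a time. For $Q\in U_d$, let
\[
  L_Q:=\{\mathbf W\in\mathcal M\mid W_N\cdots W_1\in Q\Herm_d^+\},
\]
so that $L_I=L_+$.

\begin{proposition}
  \label{prop:coordinates}
  With $V_0=I$, the formulas
  \begin{equation}
    W_k=V_kP_kV_{k-1}^*,\qquad 1\leq k\leq N,
    \label{eq:coordinates}
  \end{equation}
  define a diffeomorphism $(\Herm_d^+)^N\times U_d^N\to GL_d(\C)^N$. In these
  coordinates,
  \[
    \mathcal M=\{P_1=\cdots=P_N\},
    \qquad
    L_Q=\{P_1=\cdots=P_N,\ V_N=Q\}.
  \]
\end{proposition}

\begin{proof}
  Equation \eqref{eq:coordinates} says that $V_kP_k$ is the polar
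  decomposition of $W_kV_{k-1}$. Solving it for $k=1,\ldots,N$ in turn gives
  a smooth inverse. Since
  \[
    W_kW_k^*-W_{k+1}^*W_{k+1}=V_k(P_k^2-P_{k+1}^2)V_k^*
  \]
  and positive square roots are unique, $\mathbf W$ is balanced exactly when
  the $P_k$ have a common value $P$. In that case $W_N\cdots W_1=V_NP^N$,
  whose unitary polar factor is $V_N$.
\end{proof}

Thus $L_+$ is an embedded submanifold of dimension $d^2+(N-1)d^2=n$,
parametrized diffeomorphically by
$(P,V_1,\ldots,V_{N-1})\in\Herm_d^+\times U_d^{N-1}$ through
\begin{equation}
  W_k=V_kPV_{k-1}^*,\qquad V_0=V_N=I.
  \label{eq:param}
\end{equation}
The other values of $V_N$ give the following consequence of
Theorem~\ref{thm:main}, proved in Section~\ref{sec:complex}.

\begin{corollary}[{\cite[Theorem 2.2]{KM}}]
  \label{cor:foliation}
  The sets $L_Q$ are the fibers of a trivial bundle
  $\mathcal M\cong L_+\times U_d\to U_d$. Each is an exact special Lagrangian
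  submanifold, of phase $\theta+d\arg\det Q$ when suitably oriented.
\end{corollary}

\section{Proofs}

\subsection{Special Lagrangian submanifolds}
\label{sec:complex}

Let $\Herm_d$ and $\mathfrak u_d$ be the spaces of Hermitian and
skew-Hermitian matrices, and $\Sym_d$ and $\Skew_d$ the spaces of real
symmetric and real skew-symmetric matrices. We abbreviate $(B,\ldots,B)$ to
$\Delta(B)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  We show that $\alpha$ and $\operatorname{Im}(i^{-m}\Omega)$ restrict to
  zero on $L_+$.

  \smallskip
  \emph{Reduction to a real point.}
  Given unitary matrices $g_0,\ldots,g_N$, define a unitary map $g$ of
  $M_d(\C)^N$ by $(g\mathbf W)_k=g_kW_kg_{k-1}^*$. It conjugates the $k$-th
  equation in \eqref{eq:balanced} by $g_k$, and it changes the product to
  $g_N(W_N\cdots W_1)g_0^*$. On the $k$-th copy of $M_d(\C)$ its determinant
  is $(\det g_k/\det g_{k-1})^d$. Hence, with $Q=g_Ng_0^*$,
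  \begin{equation}
    g(L_+)=L_Q,\qquad g^*\alpha=\alpha,\qquad g^*\Omega=(\det Q)^d\,\Omega.
    \label{eq:symmetry}
  \end{equation}
  For $\mathbf W$ as in \eqref{eq:param}, write $P=UDU^*$ with $U$ unitary
  and $D$ positive diagonal, and take $g_k=V_kU$. Then
  $\mathbf W=g\Delta(D)$ and $Q=I$. So we may work at the point $\Delta(D)$.

  The derivative of \eqref{eq:param} at $(D,I,\ldots,I)$ is an isomorphism
  from $\Herm_d\oplus\mathfrak u_d^{N-1}$ onto $T_{\Delta(D)}L_+$. It sends
  $(A,X_1,\ldots,X_{N-1})$ to the vector $\mathbf Z$ with components
  \begin{equation}
    Z_k=A+X_kD-DX_{k-1},\qquad X_0=X_N=0.
    \label{eq:tangent}
  \end{equation}

  \smallskip
  \emph{The form $\alpha$.}
  The terms containing the $X_k$ telescope in the sum
  \begin{equation}
    \sum_{k=1}^N\Tr(DZ_k)
    =N\Tr(DA)+\sum_{k=1}^N\Tr\bigl(D^2(X_k-X_{k-1})\bigr)
    =N\Tr(DA).
    \label{eq:trace}
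  \end{equation}
  This number is real, so $\alpha|_{L_+}=0$. Taking the exterior derivative
  gives $\omega|_{L_+}=0$.

  \smallskip
  \emph{The form $\Omega$.}
  We have $\Herm_d=\Sym_d\oplus\, i\Skew_d$ and
  $\mathfrak u_d=\Skew_d\oplus\, i\Sym_d$. So
  $\Herm_d\oplus\mathfrak u_d^{N-1}$ has a basis in which
  \begin{equation}
    \binom d2+(N-1)\binom{d+1}2=d(N-1)+N\binom d2=m
    \label{eq:count}
  \end{equation}
  vectors are purely imaginary and the rest are real. Because $D$ is real,
  \eqref{eq:tangent} takes real vectors to real vectors and imaginary vectors
  to imaginary vectors. On the resulting basis of $T_{\Delta(D)}L_+$, the
  value of $\Omega$ is $i^m$ times the determinant of a real matrix.
  Therefore $i^{-m}\Omega|_{L_+}$ is real.

  \smallskip
  \emph{Orientation and calibration.}
  What remains is the standard argument of \cite{HL}. An orthonormal basis of
  a Lagrangian plane is a unitary basis of $\C^n$, so $|\Omega|=1$ on it. The
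  smooth real form $i^{-m}\Omega|_{L_+}$ thus takes the values $\pm1$ on
  orthonormal tangent frames. It defines an orientation of $L_+$ and is the
  volume form for that orientation. This proves \eqref{eq:phase}.

  The form $\varphi=\operatorname{Re}(i^{-m}\Omega)$ has constant
  coefficients, and by Hadamard's inequality it is at most $1$ on any $n$
  unit vectors. So $\varphi$ calibrates $L_+$. If $K\subset L_+$ is a compact
  smooth domain and $K'$ is an $n$-chain in $\C^n$ with the same boundary,
  Stokes' theorem gives
  \[
    \operatorname{vol}K=\int_K\varphi=\int_{K'}\varphi
    \leq\operatorname{vol}K'.
  \]
  Hence $L_+$ is locally volume-minimizing, and in particular minimal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:foliation}]
  Proposition~\ref{prop:coordinates} identifies $\mathcal M$ with
  $L_+\times U_d$ and $L_Q$ with $L_+\times\{Q\}$. For the second assertion,
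  apply \eqref{eq:symmetry} with $g_0=\cdots=g_{N-1}=I$ and $g_N=Q$, as in
  \cite{KM}.
\end{proof}

\subsection{Minimal submanifolds in the real case}
\label{sec:real}

The argument below is that of \cite[\S3.2]{KM}, with diagonal sign changes in
place of transposition.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
  A real invertible matrix has real polar factors. So \eqref{eq:coordinates}
  restricts to coordinates on $GL_d(\R)^N$, and $L_{+,\R}$ is the submanifold
  given by \eqref{eq:param} with $P$ and the $V_k$ real. Diagonalizing $P$,
  we find that $L_{+,\R}$ is the set of tuples
  \[
    (g_kDg_{k-1}^T)_{k\in\mathbb Z/N\mathbb Z},
    \qquad g_k\text{ orthogonal},\quad D\text{ positive diagonal}.
  \]
  This set is preserved by the cyclic shift of the layers and by the real
  maps $g$ with $g_0=g_N$. All of these are linear isometries, so it suffices
  to consider the mean curvature vector $\mathbf H$ at $\Delta(D)$.

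  The shift fixes $\Delta(D)$, hence also $\mathbf H$, and so
  $\mathbf H=\Delta(B)$ for some real matrix $B$. Conjugating every layer by
  the same matrix $\operatorname{diag}(\pm1,\ldots,\pm1)$ also fixes
  $\Delta(D)$, which forces $B$ to be diagonal. Then $\mathbf H$ is the
  velocity at $t=0$ of the curve $\Delta(D+tB)$ in $L_{+,\R}$. Being both
  tangent and normal, $\mathbf H$ vanishes.
\end{proof}

\end{document}
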